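# Differentiable functionals and smoothed bootstrap: sharp bandwidth conditions and validity in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas and Romo (1997) proved that the smoothed bootstrap is valid in the supremum norm for Fréchet differentiable functionals of a smooth distribution on the line, with bandwidth $h=o(n^{-1/4})$. We sharpen this result in two ways. First, for any continuous distribution, any kernel density and any vanishing data-driven bandwidth, we give the exact condition for validity over all differentiable functionals with influence function of bounded variation. It always forces $h=o_P(n^{-1/4})$. Second, we obtain validity in *total variation*. Suppose that the statistic responds almost linearly to small displacements of single observations in a set of probability $p$, and that the data have a density bounded below near one point of this set. Then weak validity implies validity in total variation for all nonrandom $h\to0$ with $h\ge e^{-cn}$, $c<pH$. Here $H=1.3048\ldots$ is the entropy of the Poisson(1) law. The constant $pH$ is sharp for means, trimmed means and Huber estimators. Under uniform smoothness and moment conditions we also determine the transition at the threshold, which is Gaussian.

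*Key words and phrases:* Smoothed bootstrap, differentiable statistical functionals, total variation, bandwidth, entropy.

## 1. Introduction

The differential approach reduces the bootstrap of a statistic to the bootstrap of an average. Let $X=(X_1,\dots,X_n)$ be a sample from a distribution function $F$ on $\mathbb R$, with empirical distribution $F_n$. Given a density $K$ and a bandwidth $h>0$, the standard and smoothed resamples are
$$X_j^*=X_{I_j},\qquad X_j^0=X_{I_j}+hZ_j,\qquad j=1,\dots,n.$$
The $I_j$ are uniform on $\{1,\dots,n\}$, the $Z_j$ have density $K$, and all are independent of each other and of $X$. Denote the corresponding empiricals by $F_n^*$ and $F_n^0$. Theorem 2.1 of Cuevas and Romo (1997) states that
$$\sqrt n\,(T(F_n^0)-T(F_n))\to N(0,\sigma^2)\quad\text{weakly, in probability.}\tag{1.1}$$
It assumes that $T$ is Fréchet differentiable and that its linear part satisfies (1.1) almost surely. It also requires a density with bounded continuous derivative, a centered kernel with three moments, and a nonrandom $h=o(n^{-1/4})$.

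We ask how large and how small $h$ may be. Section 2 deals with the first question. It replaces the conditions on $F$, $K$ and $h$ by a necessary and sufficient one, and confirms the suggestion in Remark 4 of Cuevas and Romo that a smallness condition is unavoidable.

Weak convergence imposes no lower limit on $h$, since (1.1) holds for $h=0$ (Parr (1985)). But then the bootstrap law is discrete, and its total variation distance $\Delta_n$ from the normal law equals one. Section 3 finds how much smoothing makes the approximation correct on all Borel sets. Let $\xi$ be Poisson(1) and put
$$u(k)=1+\log k!,\qquad H=Eu(\xi)\approx1.3048,\qquad v^2=\operatorname{Var}u(\xi)-\operatorname{Cov}^2(u(\xi),\xi)\approx0.117.$$
Our main result, Theorem 3.2, concerns nonrandom $h\to0$. Suppose that (1.1) holds and that $T$ has a nonzero derivative with respect to single observations in a set of probability $p$, in the sense of condition (T1) below. Then $\Delta_n\to0$ in probability as soon as $\limsup n^{-1}\log(1/h)<pH$. Under the further conditions (T2) and (T3),
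$$\Delta_n=\Phi(z_n)+o_P(1),\qquad z_n=\frac{\log(1/h)-nH}{v\sqrt n},\tag{1.2}$$
where $\Phi$ is the standard normal distribution function. Some condition beyond Fréchet differentiability is needed for such conclusions (Remark 3). Examples are given in Section 4.

### 1.1 Smoothing and discreteness: some background

The theorem of Cuevas and Romo rests on van der Vaart's (1994) result for smoothed empirical processes. Later validity results include Gaenssler and Rost (2003) for empirical processes, Alonso and Cuevas (2003) for density functionals, and Tang and Westling (2024) for estimators with nuisance functions. General resampling schemes are studied by Lin and Han (2026) and Kojevnikov (2026). These works concern weak convergence or the Kolmogorov distance. Section 3 takes weak validity as a hypothesis and allows any centering, so it strengthens the conclusion of any such result that applies to our resampling scheme and to a functional satisfying (T1).

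Falk and Reiss (1989) studied the variational distance for the smoothed bootstrap of a sample quantile. Hall (1986) showed that the discreteness of the standard bootstrap is invisible in polynomially many simulations. Bobkov and Marsiglietti (2019) considered sums of independent variables perturbed by a small noise. We know of no earlier determination of the bandwidth threshold for total variation, even for the sample mean.

Several ideas in our proofs are borrowed. Obtaining an $L_2$ density from the collision probability of two copies is the method of the leftover hash lemma (Impagliazzo *et al.* (1989)). Entropy thresholds and their Gaussian refinements are familiar in information theory (Han and Verdú (1993), Hayashi (2008)). For the use of two bootstrap replicates see Bücher and Kojadinovic (2019). We also split off a uniform component of a density (see Bally and Caramellino (2016)) and condition along lines in Gaussian space (Davydov *et al.* (1998)).

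Throughout, $\|\cdot\|$ is the supremum norm, $\varphi_\delta$ is the $N(0,\delta^2)$ density, $\varphi=\varphi_1$, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The symbols $P$, $O_P$ and $o_P$ refer to the joint law of sample and resample. "Weakly, in probability" refers to the conditional law given $X$. Functionals are measurable as functions of the observations.

## 2. Validity in the supremum norm

Write $K_h=h^{-1}K(\cdot/h)$, $\hat F_h=F_n*K_h$ and $b_n=\sqrt n(F*K_h-F)$. We shall use two conditions.

**(H0)** $h=h_n(X)>0$ tends to zero in probability.

**(B)** $\|b_n\|=O_P(1)$, and $b_n(x)\to0$ in probability for every $x$.

**DEFINITION 2.1.** A functional $T$, defined at $F$ and at all empiricals, is *differentiable* at $F$ with influence function $\Psi$ if
$$T(G)=T(F)+\int\Psi\,d(G-F)+o(\|G-F\|).$$
We put $\sigma^2=\operatorname{Var}\Psi(X_1)$. The class $\mathcal D(F)$ consists of those $T$ for which $\Psi$ has bounded variation and $\sigma>0$.

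**LEMMA 2.1.** *Let $F$ be continuous and assume* (H0). *Then*
$$\|\sqrt n(F_n^0-F)-b_n\|=O_P(1).\tag{2.1}$$
*If $\Psi$ has bounded variation and $\sigma>0$, then*
$$\sqrt n\int\Psi\,d(F_n^0-F_n)=Y_n-\int b_n\,d\Psi+o_P(1),\tag{2.2}$$
*where $Y_n\to N(0,\sigma^2)$ weakly, in probability.*

PROOF. Let $\alpha_n=\sqrt n(F_n-F)$. For every $\delta>0$,
$$\|\alpha_n*K_h-\alpha_n\|\le\sup_{|x-y|\le\delta}|\alpha_n(x)-\alpha_n(y)|+2\|\alpha_n\|\,P(h|Z_1|>\delta\mid X).$$
By Donsker's theorem and the uniform continuity of $F$, the left side is $o_P(1)$. Thus $\sqrt n(\hat F_h-F_n)=b_n+o_P(1)$ uniformly. The Dvoretzky–Kiefer–Wolfowitz inequality, applied given $X$, yields $\sqrt n\|F_n^0-\hat F_h\|=O_P(1)$. This proves (2.1).

We may take $\Psi$ right continuous, since this changes it on a countable set only. Integration by parts gives (2.2) with $Y_n=\sqrt n\int\Psi\,d(F_n^0-\hat F_h)$. As $\|\hat F_h-F\|=o_P(1)$, we have $\int\Psi^k d\hat F_h\to\int\Psi^k dF$ in probability for $k=1,2$. Since $\Psi$ is bounded, Lindeberg's theorem applies to $Y_n$. ∎

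**THEOREM 2.1.** *Let $F$ be continuous, let $K$ be any density, and assume* (H0).

(i) *If $\|b_n\|=O_P(1)$, then for every differentiable $T$ the left side of* (1.1) *equals $\sqrt n\int\Psi\,d(F_n^0-F_n)+o_P(1)$.*

(ii) *Conclusion* (1.1) *holds for every $T\in\mathcal D(F)$ if and only if* (B) *holds.*

(iii) *Condition* (B) *implies $h=o_P(n^{-1/4})$. The converse is true if $F$ has a Lipschitz density and $K$ has mean zero and finite variance.*

PROOF. (i) By (2.1), both $\|F_n^0-F\|$ and $\|F_n-F\|$ are $O_P(n^{-1/2})$. Subtract the two expansions given by Definition 2.1.

(ii) Under (B), Fubini's theorem and dominated convergence give $E\int(|b_n|\wedge M)\,|d\Psi|\to0$ for each $M$. Hence $\int b_n\,d\Psi=o_P(1)$, and (1.1) follows from (i) and (2.2).

Conversely, assume (1.1) for all $T\in\mathcal D(F)$. Applied to linear functionals, (2.2) shows that $\int b_n\,d\Psi=o_P(1)$ whenever $\Psi$ has bounded variation and positive variance. The choices $\Psi=F$ and $\Psi=F+1_{[x,\infty)}$ give $b_n(x)=o_P(1)$.

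Suppose that $\|b_n\|$ is not $O_P(1)$. Then there are $c>0$, $n_k\uparrow\infty$ and $M_k\uparrow\infty$ with $P(\|b_{n_k}\|>2M_k)\ge c$. Since $\|b_n\|=o_P(\sqrt n)$, we may assume that $s_k=M_k/\sqrt{n_k}$ decreases strictly to zero. Take a continuous nondecreasing $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(s_k)=M_k^{-1/2}$. The functional
$$T(G)=\int F\,dG+\|G-F\|\,\vartheta(\|G-F\|)$$
belongs to $\mathcal D(F)$, and its linear part satisfies (1.1). Its second term is $o_P(n^{-1/2})$ at $F_n$. By (2.1), at $F_{n_k}^0$ this term is at least $(M_k/n_k)^{1/2}$ with probability at least $c-o(1)$. So the left side of (1.1) is not tight, a contradiction.

(iii) Let $\phi_F$ be the characteristic function of $F$, and take $\Psi(x)=E\varphi(x-X_1)$, which has bounded variation. Fourier inversion gives
$$\int b_n\,d\Psi=\frac{\sqrt n}{2\pi}\int|\phi_F(t)|^2e^{-t^2/2}\int(1-\cos(thz))K(z)\,dz\,dt.$$
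By Fatou's lemma, the double integral is at least $ch^2$ for some $c>0$ and all small $h$. Thus (B) implies $\sqrt n\,h^2=o_P(1)$. For the converse, Taylor's formula gives $\|b_n\|\le C\sqrt n\,h^2$. ∎

*Remark 1.* Parts (i) and (iii) contain the theorem of Cuevas and Romo. The sufficiency arguments are standard and follow their proof and van der Vaart (1994). The new content of Theorem 2.1 lies in the necessity statements.

## 3. Validity in total variation

Let $t_n$ be any function of $X$, for instance $T(F_n)$ or $T(\hat F_h)$. Let $\mathcal L_n$ be the conditional law of
$$R_n=\sqrt n(T(F_n^0)-t_n),$$
and put $\Delta_n=d_{TV}(\mathcal L_n,N(0,\sigma^2))$. We need a notion of derivative with respect to one observation.

**DEFINITION 3.1.** Let $a\ne0$ and $\varepsilon,r>0$. We say that $T$ is *$(a,\varepsilon,r)$-linear at $x$* if
$$|n(T(G')-T(G))-a(z-y)|\le\varepsilon|a|\,|z-y|$$
in the following situation: $G$ is the empirical of any $n$ points (ties allowed), $\|G-F\|\le r$, and $G'$ is obtained by moving one point from $y$ to $z$, with $y,z\in[x-r,x+r]$. If for every $\varepsilon$ this holds with some $r$, we say that $T$ has *slope* $a$ at $x$.

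In the examples the slope is $\Psi'(x)$. Our assumptions are the following.

**(W)** $\mathcal L_n\to N(0,\sigma^2)$ weakly, in probability, with $\sigma>0$.

**(T1)** $F$ has a density $f$. The functional $T$ has a nonzero slope at each point of a Borel set $U$ with $p=\int_Uf>0$. Moreover, $f$ is bounded away from zero near some $x_0\in U$.

**(T2)** $T(F_n^0)-T(F_n^*)=O_P(n^ch)$ for some $c\ge0$.

**(T3)** $f$ is bounded, and $F$ and $K$ have finite means. There are $M,\gamma,r_1>0$ and a function $a$ with $|a(x)|\ge e^{-M(1+|x|)}$ such that $T$ is $(a(x),Mr^\gamma,r)$-linear at every $x$, for all $r\le r_1$.

The last requirement in (T1) is automatic if $f$ is continuous almost everywhere. Condition (T2) holds if $K$ has a finite mean and $T$ is Lipschitz for the maximum norm of the vector of observations, with a constant independent of $n$. We denote the slope at $x_0$ by $a_0$, and write $\theta=(1+\varepsilon)/(1-\varepsilon)$.

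**LEMMA 3.1.** *Let $m\ge6$, $0<\varepsilon\le1/2$ and $\lambda\ne0$. Suppose that all difference quotients of $\Theta:(0,1)^m\to\mathbb R$ in a single coordinate lie between $(1-\varepsilon)\lambda/\sqrt m$ and $(1+\varepsilon)\lambda/\sqrt m$. If $V$ is uniform on $(0,1)^m$, then $\Theta(V)$ has a density $q$ such that, for every $\delta>0$,*
$$q\le\theta\,q*\varphi_\delta+C_0\delta/\lambda^2\quad a.e.,$$
*where $C_0$ is an absolute constant.*

PROOF. By scaling, take $\lambda=1$. Write $V_i=\Phi(Y_i+\tau/\sqrt m)$, where $\tau$ is standard normal and $Y$ is an independent standard Gaussian vector in the hyperplane $\sum Y_i=0$. Fix $Y$, let $\Gamma(t)$ be the value of $\Theta(V)$ at $\tau=t$, and put
$$A(t)=m^{-1}\sum_i\varphi(Y_i+t/\sqrt m).$$
Changing the coordinates one at a time shows that $\Gamma$ is locally Lipschitz, with $(1-\varepsilon)A\le\Gamma'\le(1+\varepsilon)A$ a.e. Hence $\Theta(V)$ has the conditional density $q_Y(\Gamma(t))=\varphi(t)/\Gamma'(t)$. Define $\psi_Y(\Gamma(t))=\varphi(t)/A(t)$, and $\psi_Y=0$ outside the range of $\Gamma$. Then $(1-\varepsilon)q_Y\le\psi_Y\le(1+\varepsilon)q_Y$ a.e.

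We have $A\le1$, $|A'|\le1$ and, by Jensen's inequality,
$$A(t)\ge(2\pi)^{-1/2}\exp\{-(|Y|^2+t^2)/(2m)\}.$$
So $\psi_Y$ tends to zero at both ends of the range of $\Gamma$. It is therefore Lipschitz on $\mathbb R$, with constant at most
$$\sup_t2(1+|t|)\varphi(t)A(t)^{-3}\le C\exp\{3|Y|^2/(2m)\}.$$
The last exponential has mean $(1-3/m)^{-(m-1)/2}\le8$. Thus $\psi=E\psi_Y$ is $8C$-Lipschitz and satisfies $(1-\varepsilon)q\le\psi\le(1+\varepsilon)q$. Finally,
$$q\le\frac{\psi*\varphi_\delta+8C\delta}{1-\varepsilon}\le\theta\,q*\varphi_\delta+16C\delta.\qquad∎$$

Two devices will each be used twice. The first is a *marking* of the observations. Suppose that a density is at least $c\in(0,1]$ near $x_0$, and fix $\varepsilon\in(0,1/2]$. Choose $r\le1$ so that $T$ is $(a_0,\varepsilon,r)$-linear at $x_0$ and the lower bound holds on $J=[x_0-r/2,x_0+r/2]$. Put $\kappa=cr/8$. Each observation can then be generated together with a Bernoulli($\kappa$) mark, in such a way that marked observations are uniform on $J$. Below, $C_\varepsilon$ denotes a constant depending only on $a_0$, $r$ and $\kappa$.

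The second is an elementary inequality. If a law $\mathcal L$ dominates a measure with density $g$, then for all $M,\delta>0$,
$$d_{TV}(\mathcal L,N(0,\sigma^2))\le\Big(1-\int g\Big)+\mathcal L(|s|>M)+\int_{-M}^M(g-\mathcal L*\varphi_\delta)_++\|\mathcal L*\varphi_\delta-\varphi_\sigma\|_1.\tag{3.1}$$
As $\mathcal L\to N(0,\sigma^2)$ weakly, the second term tends to $2\Phi(-M/\sigma)$. By Scheffé's lemma the fourth tends to $\|\varphi_\sigma*\varphi_\delta-\varphi_\sigma\|_1$, which vanishes as $\delta\to0$.

We first treat the sampling law and bandwidths of the usual size, which may be random.

**THEOREM 3.1.** *Assume* (T1) *and $\sigma>0$.*

(i) *If $\sqrt n(T(F_n)-T(F))\to N(0,\sigma^2)$ weakly, the convergence holds in total variation.*

(ii) *Assume* (W) *and* (H0). *If $K$ is bounded away from zero on some interval and $nh/\log n\to\infty$ in probability, then $\Delta_n\to0$ in probability.*

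PROOF. Let $G_n$ be nonrandom distributions with $\|G_n-F\|\to0$ and with densities at least $c$ on a fixed neighborhood of $x_0$. Draw $n$ observations from $G_n$, and suppose that $\sqrt n\,T$ of their empirical, minus a constant, has a law $\mu_n$ converging weakly to $N(0,\sigma^2)$. We claim that it converges in total variation.

Mark the observations, and let $m$ be the number of marks. Condition on the marks and on the unmarked observations. Let $\Omega$ be the event that $\kappa n/2\le m\le2\kappa n$ and that moving all marked points to $x_0$ gives an empirical within $r-2\kappa$ of $F$. Then $P(\Omega)\to1$. On $\Omega$, every position of the marked points gives an empirical within $r$ of $F$. So Lemma 3.1 applies with $\lambda=a_0r\sqrt{m/n}$.

The part of $\mu_n$ carried by $\Omega$ therefore has a density $g\le\theta\mu_n*\varphi_\delta+C_\varepsilon\delta$. The third term of (3.1) is at most $\theta-1+2MC_\varepsilon\delta$. The claim follows on letting $n\to\infty$, $\delta\to0$, $\varepsilon\to0$ and $M\to\infty$, in this order.

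Part (i) is the case $G_n=F$. For (ii), let $K\ge c'>0$ on $[y_1,y_2]$. The density of $\hat F_h$ at $x$ is at least $c'/h$ times the $F_n$-mass of $[x-hy_2,x-hy_1]$. Divide a neighborhood of $x_0$ on which $f\ge c$ into cells of length $16\log n/(cn)$. By Chernoff's bound, with probability tending to one every cell contains at least $8\log n$ observations. Hence, with probability tending to one, the density of $\hat F_h$ is at least $cc'(y_2-y_1)/4$ on a smaller fixed neighborhood. Apply the claim to $G_n=\hat F_h$ along almost surely convergent subsequences. ∎

This argument fails when $nh\to0$, because $\hat F_h$ may then consist of isolated spikes. The smoothness of $\mathcal L_n$ must come instead from the randomness of the *data*.

From now on $h\to0$ is nonrandom, and (T1) and (W) are in force. Put $\omega=(I_j,Z_j)_{j\le n}$ and let $N_i$ be the number of draws $j$ with $I_j=i$. We call $I_j$ the *parent* of draw $j$. Note that
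$$P(N_1=k)\le1/k!,\qquad P(\xi=k)=e^{-u(k)}.\tag{3.2}$$
Let $\omega'$ be an independent copy of $\omega$, applied to the same data. Primes indicate quantities computed from $\omega'$.

Suppose that we are given integers $k_n\ge1$, numbers $r_n\in(0,1]$ and, for each $n$, finitely many pairs $(x_{nl},a_{nl})$. We require that $T$ be $(a_{nl},1/(4k_n+2),r_n)$-linear at $x_{nl}$, and that
$$\sum_l|a_{nl}|^{-1}\le e^{o(n)},\qquad h+\frac{\log n}n=o(r_n),\qquad\|F_n^0-F\|=o_P(r_n).\tag{3.3}$$
Let $S_n=\{x:f(x)\le n,\ \min_l|x-x_{nl}|\le r_n/2\}$. Call draw $j$ *far* if $h|Z_j|>r_n/2$, and let $q_n$ be the probability of this event. Define
$$\mathcal I=\{i:\ X_i\in S_n,\ N_i\le k_n,\ i\text{ is the parent of no far draw of }\omega\}.$$
We say that $\omega'$ is *separated* from $\omega$ if some $i\in\mathcal I$ has $N_i'\ne N_i$ and is the parent of no far draw of $\omega'$. Let $\pi_n$ be the conditional probability, given $(X,\omega)$, that $\omega'$ is not separated from $\omega$.

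**LEMMA 3.2.** *We have*
$$-\log\pi_n\ge\sum_iu(N_i)1\{X_i\in S_n,\ N_i\le k_n\}-O_P(nq_nk_n+\log n).$$

PROOF. Give $\omega'$ a Poisson($n$) number of draws. This number equals $n$ with probability at least $1/(e\sqrt n)$. In the Poisson scheme different parents are independent. The probability that parent $i$ has exactly $k$ draws, or has a far draw, is at most $e^{-u(k)}+q_n$. Therefore
$$\pi_n\le e\sqrt n\prod_{i\in\mathcal I}(e^{-u(N_i)}+q_n)\le e\sqrt n\,\exp\Big\{-\sum_{i\in\mathcal I}u(N_i)+q_n\sum_{i:N_i\le k_n}e^{u(N_i)}\Big\}.$$
By (3.2), the last sum has mean at most $en(k_n+1)$. The sum of $u(N_i)$ over the parents of far draws has mean at most $nq_nE[N_1u(N_1)]=O(nq_n)$. Markov's inequality completes the proof. ∎

The next lemma is the central step.

**LEMMA 3.3.** *Assume* (3.3). *Let $A_n$ be events determined by $\omega$ such that $P(A_n\cap\{\pi_n>h/n^2\})\to0$. Then $\Delta_n\le P(A_n^c)+o_P(1)$.*

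PROOF. Choose $r_0$ so that $T$ is $(a_0,1/2,r_0)$-linear at $x_0$. Choose $M_0$ so that $Q=\{z:|z|\le M_0,\ K(z)\le M_0\}$ has $P(Z_1\in Q)\ge1/2$. Choose $\rho_n=o(r_n)$ with $P(\|F_n^0-F\|>\rho_n)\to0$. Let $B$ be the event that $A_n$ occurs, that
$$\pi_n\le h/n^2,\qquad\|F_n^0-F\|\le\rho_n,\qquad\max_iN_i\le\log n,$$
and that some draw $j$ has $|X_j^*-x_0|\le r_0/2$ and $Z_j\in Q$. Then $P(A_n\setminus B)\to0$.

Put $D=R_n-R_n'=\sqrt n(T(F_n^0)-T(F_n^{0\prime}))$. For large $n$ and all $\eta>0$, we bound $P(|D|\le\eta,\ B\cap B')$ by splitting it into three parts.

*Step 1: pairs that are not separated.* Let $\Xi$ be the event that $\pi_n\le h/n^2$ and $\omega'$ is not separated from $\omega$. Then $P(\Xi)\le h/n^2$. Fix $j$. A draw with $Z_j\in Q$ is not far, since $h=o(r_n)$. So on $\{Z_j\in Q\}$ the event $\Xi$ coincides with an event $\Xi_j$ determined by the variables other than $Z_j$, and $P(\Xi_j)\le2h/n^2$.

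Fix these other variables, and suppose that $|X_j^*-x_0|\le r_0/2$ and that $B$ holds for some value of $Z_j$. Then for all $|Z_j|\le M_0$ we have $\|F_n^0-F\|\le\rho_n+1/n\le r_0$ and $|X_j^0-x_0|\le r_0$. So the difference quotients of $D$ in $Z_j$ are at least $|a_0|h/(2\sqrt n)$ in absolute value. The conditional probability of $\{|D|\le\eta,\ Z_j\in Q\}$ is thus at most $4M_0\eta\sqrt n/(|a_0|h)$. Summing over $j$,
$$P(|D|\le\eta,\ B,\ \text{not separated})\le C\eta n^{-1/2}.\tag{3.4}$$

*Step 2: separated pairs that are atypical.* Fix $\varepsilon$ and mark the original observations. Given the marks, the $X_i$ are independent, with densities at most $f/\kappa$. Let $\mathcal E$ be the set of marked indices $i$ such that $N_i=1$, $N_i'=0$, and the draw $j$ of $\omega$ with parent $i$ has $h|Z_j|\le r/2$. Put $m=|\mathcal E|$ and $\Omega_0=\{\kappa n/10\le m\le\kappa n\}$.

The number $m$ is a function of the $n$ marks and the $2n$ draws. Changing one of these changes $m$ by at most 2, and $Em/n\to\kappa e^{-2}>\kappa/10$. The bounded differences inequality (McDiarmid (1989)) gives $P(\Omega_0^c)\le e^{-c_1n}$, where $c_1>0$ depends on $\kappa$.

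Fix $i$, together with the marks, $\omega$, $\omega'$ and all observations except $X_i$. This determines whether $\Omega_0$ occurs. Suppose that, for some value of $X_i$, the event $B\cap B'$ holds and $i$ witnesses the separation. Let $X_i$ vary within $r_n/2$ of $x_{nl}$, and move its offspring in each resample one at a time. They stay within $r_n$ of $x_{nl}$. All the empiricals that arise are within $\rho_n+n^{-1}\log n\le r_n$ of $F$. Hence the difference quotients of $D$ in $X_i$ are, in absolute value, at least
$$\frac{|a_{nl}|}{\sqrt n}\Big(|N_i-N_i'|-\frac{N_i+N_i'}{4k_n+2}\Big)\ge\frac{|a_{nl}|}{2\sqrt n}.$$
Here we used $N_i+N_i'\le2k_n+|N_i-N_i'|\le(2k_n+1)|N_i-N_i'|$.

It follows that the values of $X_i\in S_n$ with $|D|\le\eta$ have Lebesgue measure at most $4\eta\sqrt n\sum_l|a_{nl}|^{-1}$. On $S_n$ the conditional density of $X_i$ is at most $n/\kappa$. Summing over $i$ and using (3.3),
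$$P(|D|\le\eta,\ B\cap B'\cap\Omega_0^c,\ \text{separated})\le\eta\,e^{-c_1n+o(n)}.\tag{3.5}$$

*Step 3: typical pairs.* Let $\mathcal G$ be generated by the marks, $\omega$, $\omega'$ and $(X_i)_{i\notin\mathcal E}$. Given $\mathcal G$, the $X_i$ with $i\in\mathcal E$ are independent and uniform on $J$. They do not enter the second resample, and each has exactly one offspring in the first.

Let $\Omega\in\mathcal G$ be the event that $\Omega_0\cap A_n\cap A_n'$ occurs and that setting $X_i=x_0$ for all $i\in\mathcal E$ gives $\|F_n^0-F\|\le r-\kappa$. For large $n$ we have $B\cap B'\cap\Omega_0\subset\Omega$, because $\rho_n+\kappa\le r-\kappa$. On $\Omega$, all values of $(X_i)_{i\in\mathcal E}$ in $J^m$ give $\|F_n^0-F\|\le r$, and their offspring lie within $r$ of $x_0$. So Lemma 3.1 applies to $D$, given $\mathcal G$, with $\lambda=a_0r\sqrt{m/n}$. For every $\delta>0$ it gives
$$\frac{P(|D|\le\eta,\ \Omega)}{2\eta}\le\theta\sup_{|s|\le\eta}E[\varphi_\delta(D-s);A_n\cap A_n']+C_\varepsilon\delta.\tag{3.6}$$

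Combining (3.4)–(3.6) with $P(A_n\setminus B)\to0$, we obtain, for fixed $\varepsilon$ and $\delta$,
$$\limsup_{\eta\to0}\frac{P(|D|\le\eta,\ B\cap B')}{2\eta}\le\theta E[\varphi_\delta(D);B\cap B']+C_\varepsilon\delta+o(1).\tag{3.7}$$

*Step 4: from collisions to total variation.* Let $\nu=P(R_n\in\cdot\,,B\mid X)$, with Fourier transform $\hat\nu$. The two replicates are independent given $X$, so for $t>0$
$$E[\varphi_t(D);B\cap B']=\frac1{2\pi}E\int|\hat\nu(s)|^2e^{-t^2s^2/2}\,ds.$$
Now $\varphi_t$ is a mixture of uniform densities on intervals $[-\eta,\eta]$, and the mixing law concentrates at zero as $t\to0$. The ratio in (3.7) is bounded in $\eta$. By monotone convergence, $(2\pi)^{-1}E\int|\hat\nu|^2$ is therefore at most the left side of (3.7). In particular, $\nu$ has almost surely a density $g\in L_2$.

Plancherel's identity and the inequality $(1-y)^2\le1-y$ on $[0,1]$ now give
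$$E\|g-g*\varphi_\delta\|_2^2\le E\|g\|_2^2-E[\varphi_\delta(D);B\cap B']\le(\theta-1)E\varphi_\delta(D)+C_\varepsilon\delta+o(1).$$
By (W), $D\to N(0,2\sigma^2)$ weakly, so $\lim E\varphi_\delta(D)\le1/\sigma$.

Apply (3.1) to $\mathcal L_n$ and $g$. The first term is $P(B^c\mid X)=P(A_n^c)+o_P(1)$. The third is at most $\sqrt{2M}\,\|g-g*\varphi_\delta\|_2$, since $g*\varphi_\delta\le\mathcal L_n*\varphi_\delta$. Consequently,
$$\limsup_nE(\Delta_n-P(A_n^c))_+\le2\Phi(-M/\sigma)+\sqrt{2M}\Big(\frac{\theta-1}\sigma+C_\varepsilon\delta\Big)^{1/2}+\|\varphi_\sigma*\varphi_\delta-\varphi_\sigma\|_1.$$
Let $\delta\to0$, then $\varepsilon\to0$, then $M\to\infty$. ∎

We shall also use the central limit theorem for occupancy scores (Holst (1972); see also Quine and Robinson (1984)). For $n$ balls thrown into $n$ equiprobable cells and a non-affine score $u$ of polynomial growth, it states that
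$$\frac{W_n-nEu(\xi)}{\sqrt n}\to N\big(0,\operatorname{Var}u(\xi)-\operatorname{Cov}^2(u(\xi),\xi)\big)\ \text{ weakly},\qquad W_n=\sum_iu(N_i).\tag{3.8}$$

**THEOREM 3.2.** *Assume* (T1) *and* (W). *Let $K$ be any density, let $h\to0$ be nonrandom, and define $z_n$ by* (1.2).

(i) *If $\limsup n^{-1}\log(1/h)<pH$, then $\Delta_n\to0$ in probability.*

(ii) *If* (T2) *holds, then $\Delta_n\ge\Phi(z_n)-o_P(1)$. In particular, $\Delta_n\to1$ in probability when $\liminf n^{-1}\log(1/h)>H$.*

(iii) *If* (T2) *and* (T3) *hold, then $\Delta_n=\Phi(z_n)+o_P(1)$. Thus $\Delta_n\to0$ in probability if and only if $z_n\to-\infty$.*

PROOF. (i) Choose a compact $S\subset U$ and an integer $k\ge1$ such that
$$H':=P(X_1\in S)\,E[u(\xi);\xi\le k]>\limsup n^{-1}\log(1/h).$$
At each $x\in S$, the functional is $(a(x),1/(4k+2),r(x))$-linear for some $a(x)\neq0$ and $r(x)>0$. Cover $S$ by finitely many of the intervals $(x-r(x),x+r(x))$. Lebesgue's number lemma gives a single $\bar r\in(0,1]$ that works at every point of $S$, with slopes taken from a finite list.

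Take $k_n=k$ and $r_n=\bar r$, and let the $x_{nl}$ be a fixed finite $\bar r/2$-net of $S$. Then (3.3) holds, $q_n\to0$, and $S_n\supset S\cap\{f\le n\}$. The pair $(N_1,N_2)$ converges in law to two independent copies of $\xi$. Computing means and variances, we find that
$$n^{-1}\sum_iu(N_i)1\{X_i\in S,\ f(X_i)\le n,\ N_i\le k\}\to H'\quad\text{in probability.}$$
By Lemma 3.2, $P(\pi_n>h/n^2)\to0$. Apply Lemma 3.3 with $A_n$ the sure event.

(ii) The numbers $\exp\{-\sum_iu(w_i)\}$ sum to one over $w\in\{0,1,\dots\}^n$. Hence at most $e^t$ vectors $w$ satisfy $\sum_iu(w_i)\le t$. Take $t=\log(1/h)-(c+2)\log n$. Given $X$, the variable $\sqrt n(T(F_n^*)-t_n)$ is a function of $(N_i)$, so it takes at most $e^t$ values on $\{W_n\le t\}$.

The set of points within $n^{c+1}h$ of these values has Lebesgue measure at most $2/n$, so its normal measure tends to zero. By (T2), its $\mathcal L_n$-measure is at least $P(W_n\le t)-o_P(1)$. By (3.8), this equals $\Phi(z_n)-o_P(1)$.

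(iii) Only the upper bound remains, and it suffices to argue along subsequences. Under (T3) we may take $p=1$. As $H>1$, part (i) covers the case $h>e^{-n}$. So assume $h\le e^{-n}$.

Take $k_n=\lfloor\log n\rfloor$ and $r_n=n^{-1/4}$. Let the $x_{nl}$ be an $r_n/2$-net of $[-\sqrt n,\sqrt n]$ with $O(n)$ points, and put $a_{nl}=a(x_{nl})$. For large $n$ we have $Mr_n^\gamma\le1/(4k_n+2)$. Also, $\sum_l|a_{nl}|^{-1}\le e^{O(\sqrt n)}$ and $\|F_n^0-F\|=O_P(n^{-1/2}+h)$. So (3.3) holds. Moreover, $q_n\le2hE|Z_1|/r_n$, and $S_n\supset[-\sqrt n,\sqrt n]$ for large $n$.

The terms of $W_n$ omitted from the sum in Lemma 3.2 have total mean at most
$$nP(|X_1|>\sqrt n)\,Eu(N_1)+nE[u(N_1);N_1>k_n]=o(\sqrt n),$$
by $E|X_1|<\infty$ and (3.2). Thus $-\log\pi_n\ge W_n-o_P(\sqrt n)$. For $\beta>0$, Lemma 3.3 therefore applies to $A_n=\{W_n\ge\log(1/h)+\beta v\sqrt n\}$. With (3.8), it gives
$$\Delta_n\le\Phi(z_n+\beta)+o_P(1)\le\Phi(z_n)+\beta+o_P(1).$$
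Since $\beta$ is arbitrary, the proof is complete. ∎

*Remark 2.* Add (T1) to the hypotheses of Cuevas and Romo, and suppose that $h\ge e^{-cn}$ for some $c<pH$. Theorems 3.1(i) and 3.2(i) then show that the total variation distance between the bootstrap law and the true law of $\sqrt n(T(F_n)-T(F))$ tends to zero in probability. The same holds for every $T\in\mathcal D(F)$ satisfying (T1), when $h$ is nonrandom, obeys this lower bound and satisfies (H0) and (B).

*Remark 3.* Differentiability alone cannot give convergence in total variation. When $2^{-k-1}<\|G-F\|\le2^{-k}$, round $T(G)$ down to a multiple of $4^{-k}$. The error is at most $4\|G-F\|^2$, so the new functional is differentiable with the same influence function. But it takes countably many values, and so $\Delta_n=1$ for every bandwidth.

*Remark 4.* There are $\binom{2n-1}{n}=4^{n+o(n)}$ possible count vectors, and $\log4\approx1.386$ exceeds $H$. The threshold is set by the number of typical resamples, which is exponentially smaller than the total.

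## 4. Examples and final comments

In this section $f$ is positive and Lipschitz, $K$ has mean zero and finite variance, $h\to0$ is nonrandom, and $t_n=T(F_n)$. By Theorem 2.1, (W) holds for $T\in\mathcal D(F)$ whenever $nh^4\to0$.

### 4.1 Means and M-estimators

The sample mean satisfies (T1)–(T3) with slope one. If $0<\operatorname{Var}X_1<\infty$, then (W) holds for every $h\to0$ (Cuevas and Romo (1997), Remark 2). Hence (1.2) holds for all such bandwidths.

Now let $\chi$ be bounded, nondecreasing, Lipschitz and continuously differentiable outside a finite set, with $\chi(-\infty)<0<\chi(\infty)$. Let $T(G)$ be the smallest zero of $\Lambda_G(t)=\int\chi(x-t)\,dG(x)$. Put $\mu=T(F)$ and $d=\int\chi'(x-\mu)\,dF(x)>0$.

We have $\|\Lambda_G-\Lambda_F\|=O(\|G-F\|)$. Also $\int\chi'(x-t)\,dG(x)\to d$ as $\|G-F\|\to0$ and $t\to\mu$. It follows that $T(G)-\mu=\Lambda_G(\mu)/(d+o(1))$. So $T\in\mathcal D(F)$, with $\Psi=\chi(\cdot-\mu)/d$. If one point is moved from $y$ to $z$, the equation $\Lambda_{G'}(T(G'))=0$ gives
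$$n(T(G')-T(G))=\frac{\chi(z-T(G'))-\chi(y-T(G'))}{d+o(1)}.\tag{4.1}$$
Thus (T1) holds with $p=P(\chi'(X_1-\mu)>0)$. Being monotone in each observation and translation equivariant, $T$ is 1-Lipschitz in the maximum norm, which gives (T2).

Take $\chi=\tanh$ and assume $E|X_1|<\infty$. Then $\log\chi'$ is Lipschitz and $\chi'$ has bounded variation. The $o(1)$ in (4.1) is $O(\|G-F\|)$, because $1/n\le2\|G-F\|$. So (T3) holds with $\gamma=1$.

Suppose in addition that $\zeta=\frac12EZ_1^2\,E\Psi''(X_1)\ne0$. By Lemma 2.1, Definition 2.1 and Taylor's formula,
$$R_n=Y_n+\sqrt n\,h^2(\zeta+o_P(1))+o_P(1).$$
So (W) is equivalent to $nh^4\to0$. For this estimator both ends of the range of bandwidths are now known exactly:
$$\Delta_n\to0\text{ in probability}\iff nh^4\to0\ \text{ and }\ \frac{\log h+nH}{\sqrt n}\to+\infty.$$

### 4.2 L-estimators and sharpness of the constant $pH$

Let $T(G)=\int_0^1G^{-1}(t)w(t)\,dt$. Assume that $w$ is a bounded Borel function, continuous almost everywhere, zero near 0 and 1, and not almost everywhere zero. Then
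$$T(G')-T(G)=\int\int_{G'(x)}^{G(x)}w(t)\,dt\,dx.$$
Dominated convergence shows that $T\in\mathcal D(F)$, with $\Psi'=w\circ F$ (compare Shao (1989)). The same formula shows that $T$ has slope $w(F(x))$ whenever $w$ is continuous and nonzero at $F(x)$. So (T1) holds, with $p$ the Lebesgue measure of $\{w\ne0\}$. Condition (T2) holds because $T$ is $\int|w|$-Lipschitz in the maximum norm.

For the trimmed mean, $w=(\beta-\alpha)^{-1}1_{[\alpha,\beta]}$ and $p=\beta-\alpha$. For Huber's estimator, $\chi(x)=\max(-k,\min(x,k))$ and $p=F(\mu+k)-F(\mu-k)$. In both cases Theorem 3.2(i) is sharp:
$$\liminf n^{-1}\log(1/h)>pH\quad\text{implies}\quad\Delta_n\to1\text{ in probability.}$$

To see this, let $V$ be a compact interval whose interior contains $[F^{-1}(\alpha),F^{-1}(\beta)]$, respectively $[\mu-k,\mu+k]$. Its probability $p'$ can be taken arbitrarily close to $p$. With probability tending to one, $T(F_n^*)$ is unchanged when the resampled points outside $V$ are moved to the nearest endpoint. It is then determined by $X$, the counts $N_i$ with $X_i\in V$, and the number of draws to the left of $V$.

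We have $n^{-1}\sum_{X_i\in V}u(N_i)\to p'H$ in probability. The counting argument of Theorem 3.2(ii) therefore confines $T(F_n^*)$, with probability tending to one, to a set of at most $(n+1)e^{n(p'H+o(1))}$ values depending only on $X$. Condition (T2) finishes the proof as before.

### 4.3 Limitations

The exponential threshold is proved for nonrandom bandwidths. For data-driven ones, Theorem 3.1 requires $nh/\log n\to\infty$. For a general functional satisfying (T1) and (T2) with $p<1$, Theorem 3.2 leaves open the exponents between $pH$ and $H$. All the results concern real observations and real-valued functionals.
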